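\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\Var}{\mathsf{Var}}

\title{Near-Optimal Capacity-Free OOD Generalization\\ via Generative Pre-training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Out-of-distribution (OOD) generalization bounds that do not depend on model capacity are attractive for large models, but the existing ones need a number of samples exponential in the dimension of the data. In this paper, we determine the sample size needed when the data come from an unknown smooth generator. Suppose each of the $d_0$ input coordinates is a $\sigma$-Lipschitz function of a Gaussian vector of dimension $\mathrm{poly}(d_0)$, and the shift has Wasserstein radius $r$ under the $\ell_\infty$-norm. We show that $\exp(\tilde\Theta((\sigma/r)^2\log^2 d_0))$ samples are necessary and sufficient. For fixed $\sigma$ and $r$, the two exponents agree up to a factor $\mathcal O((\log\log d_0)^2)$. The upper bound is attained by pre-training a generative model and then training adversarially on its outputs, and it holds simultaneously for all models and all bounded losses. In contrast, methods that only use averaged gradients need exponentially many steps or exponential precision. The main tool is a nearly sharp entropy bound for the Gaussian noise operator on sets of small measure.
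\end{abstract}

\section{Introduction}
A deployed model usually meets data whose distribution differs from the training distribution. \citet{yi} measure this difference by the Wasserstein distance, and show that a model robust to input perturbation on the training samples generalizes on out-of-distribution (OOD) data. Their bound has two appealing features: it does not involve the capacity of the model, and it does not depend on how the model was trained. However, it is informative only when the sample size exceeds a covering number of the data support, which they bound by $(2d_0)^{2D/r^2+1}$. Here $d_0$ is the input dimension, $r$ is the radius of the shift, and $D$ is the $\ell_1$-diameter of the support. For images, $D$ is of order $d_0$.

It is natural to ask whether a capacity-free guarantee has to be exponential in the dimension. For arbitrary data it does, since every labeling of $\{0,1\}^{d_0}$ has a robust classifier. We therefore consider a standard model of natural data, in which the inputs are produced from Gaussian noise by a Lipschitz generator \citep{fawzi,wei}. The generator is unknown and has no parametric form. Its latent dimension may be $d_0$ or larger, so the support can still have an exponential covering number. We only require each pixel to be $\sigma$-Lipschitz, a condition that does not become stricter as the resolution grows.

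We show that the sample complexity under $\ell_\infty$-shifts is then \emph{quasi-polynomial}:
\begin{equation}\label{eq:headline}
\exp(cE)\ \le\ n\ \le\ \exp(CE\log^2E),\qquad E=\Big(\frac{\sigma\log d_0}{r}\Big)^2 .
\end{equation}
For the upper bound, we pre-train one generative model on which the OOD risk of \emph{every} predictor is nearly its true OOD risk (Theorem \ref{thm:upper}). Adversarial training (AT) \citep{madry} on the generated data is then nearly optimal in any model class. The lower bound holds for every learner, even when a perfectly robust classifier exists (Theorem \ref{thm:lower}). Our pre-training step is an exhaustive search, and we prove that no method based on averaged gradients can replace it (Theorem \ref{thm:sq}).

The main difficulty is to count smooth generators. An $\ell_\infty$-guarantee needs all pixels to be right at once, so each pixel must be described outside a set of measure about $1/d_0$. Polynomial approximation does this with degree $\log^2d_0$, which gives $\log^3d_0$ in the exponent. We reach the right exponent through a nonlinear description, based on decomposing a measure into pieces that are determined, after adding noise, by few moments (Theorem \ref{thm:entropy}).

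\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde\Theta(E)$ hides a power of $\log E$. The standard Gaussian measure on $\R^{d_1}$ is $\gamma$, and $L^1=L^1(\gamma)$. A \emph{$t$-noisy copy} of $z$ is $z'=e^{-t}z+\sqrt{1-e^{-2t}}\,\xi$ with independent $\xi\sim\gamma$, and $T_t\phi(z)=\E[\phi(z')\mid z]$. We identify a measure on $\R^{d_1}$ with its density with respect to $\gamma$. For a probability measure $\nu=f\gamma$, the relative entropy is $H(\nu)=\int f\log f\,d\gamma$ and the relative Fisher information is $I(\nu)=\int\|\nabla\log f\|^2d\nu$.

\section{Related Work}
\paragraph{OOD Generalization.}
Most bounds for distributional or adversarial robustness depend on the complexity of the model class \citep{sinha,lee,montasser}. Capacity-free bounds \citep{xu,yi,kawaguchi} instead depend on the number of small cells occupied by the data, which can be exponential in our setting. Much better bounds are known for specific input distributions, including Gaussian inputs \citep{kos,lange} and log-concave inputs with a polynomial approximation property \citep{bk}. Under connected product measures, $\ell_\infty$-Lipschitz functions are close to functions of few coordinates \citep{austin16}. None of these results covers an unknown nonlinear generator.

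\paragraph{Generative Pre-training.}
Generated data improve AT in practice, even when the generator has only seen the original training set \citep{gowal}. \citet{sehwag} bound the resulting loss of robustness by a conditional Wasserstein distance between real and generated data. Known rates for estimating smooth generators in Wasserstein distance \citep{schreuder,steph} give, in the Lipschitz case, sample sizes exponential in the latent dimension. Computational barriers for robust learning and for learning generators appear in \citet{bubeck} and \citet{chen}. Theorem \ref{thm:sq} is in their spirit and uses the statistical query model of \citet{kearns}.

\paragraph{Entropy in Gaussian Space.}
The closest work to Section \ref{sec:entropy} is \citet{bk}, who determine the entropy of Lipschitz functions in $L^2(\gamma)$. There polynomial approximation is optimal, whereas we need control on sets of very small measure. Decomposing a measure into concentrated pieces is an idea developed by \citet{eldan} and \citet{austin18}. Iterated Poincar\'e inequalities are used by \citet{fathi} to compare a measure with the Gaussian, and by \citet{liliu} together with the polynomials that appear in our Lemma \ref{lem:poly}. \citet{gatmiry} approximate scores of Gaussian mixtures by piecewise polynomials. We also use score matching \citep{hyvarinen}, boosting \citep{freund}, Maurey's sampling argument, and selection by pairwise tests \citep{yatracos}.

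\section{Generative Pre-training Gives Capacity-Free OOD Generalization}\label{sec:ood}
In this section, we first give the upper bound in \eqref{eq:headline} and then a nearly matching lower bound. Finally, we show that gradient-based AT does not attain the upper bound.

\subsection{Quasi-Polynomially Many Samples Are Sufficient}
The training set consists of $n$ i.i.d.\ pairs $(x_i,y_i)$ from a distribution $P_0$ on $[0,1]^{d_0}\times\{1,\dots,K\}$, where $K\ge2$. A model $w$ has a measurable loss $\mathcal L(w,(x,y))\in[0,1]$, and nothing else is assumed about it. For $p\in\{2,\infty\}$, its OOD risk around a distribution $P$ is
\[
R_P(w,p,r)=\sup\Big\{\E\,\mathcal L(w,(x',y)):\ (x,y)\sim P,\ \big\|\,\|x'-x\|_\infty\big\|_{L^p}\le r\Big\}.
\]
This is the worst risk in a $p$-Wasserstein ball with $\ell_\infty$ ground distance, where labels move with their inputs. For $p=\infty$ it is the AT objective.

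\begin{assumption}\label{ass:gen}
There is $G:\R^{d_1}\to[0,1]^{d_0}$ with $\sigma$-Lipschitz coordinates such that $P_0(x\in S)\le\Lambda\,\gamma(G^{-1}(S))$ for every Borel set $S$.
\end{assumption}

The learner knows $\sigma$, $\Lambda$ and $d_1$, but not $G$. The conditional distribution of the labels is arbitrary. When $\Lambda=1$, the inputs are the outputs of $G$. A larger $\Lambda$ allows these outputs to be filtered by any rule that keeps a $1/\Lambda$ fraction of them, so the classes may be disconnected.

\begin{definition}
For two distributions of labeled data, $\sd_\rho(P,Q)$ is the minimum of $\Prob(\|x-x'\|_\infty>\rho\text{ or }y\ne y')$ over couplings of $(x,y)\sim P$ and $(x',y')\sim Q$.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $\rho,\epsilon,\theta\in(0,1/2]$ and $\sigma\ge\rho$. Put
\[
s=\log\frac{d_0d_1K\Lambda\sigma}{\epsilon\rho^2},\qquad E=\Big(\frac{\sigma s}{\rho}\Big)^2 .
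\]
If $n\ge\exp\big(CE\log^2(E/\epsilon)\big)\log(1/\theta)$, there is an estimator $\hat P$ with the following property. For every $P_0$ satisfying Assumption \ref{ass:gen}, with probability at least $1-\theta$ we have $\sd_\rho(\hat P,P_0)\le\epsilon$. On this event, for all losses, all models $w$, all $r\ge0$ and $p\in\{2,\infty\}$,
\begin{equation}\label{eq:sandwich}
R_{P_0}(w,p,r)\ \le\ R_{\hat P}(w,p,r+\rho)+\epsilon\ \le\ R_{P_0}(w,p,r+2\rho)+2\epsilon .
\end{equation}
\end{theorem}

The estimate $\hat P$ itself satisfies Assumption \ref{ass:gen}, so it is a generative model from which unlimited data can be drawn. Training on it gives the following excess risk.

\begin{corollary}\label{cor:risk}
Let $\hat w$ minimize $R_{\hat P}(\cdot,p,r+\rho)$ up to $\epsilon$ over an arbitrary model class. On the event of Theorem \ref{thm:upper},
\[
R_{P_0}(\hat w,p,r)\le\inf_wR_{P_0}(w,p,r+2\rho)+3\epsilon .
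\]
If $p=2$ and $\rho\le\epsilon r$, then $R_{P_0}(\hat w,2,r)\le\inf_wR_{P_0}(w,2,r)+7\epsilon$.
\end{corollary}

\begin{remark}
The empirical distribution cannot take the place of $\hat P$. Let $x$ be uniform on $[0,1]^{d_0}$ with a constant label, so that Assumption \ref{ass:gen} holds with $\sigma=\Lambda=1$. The classifier that is correct exactly within distance $2r$ of the training inputs has zero adversarial training loss at radius $2r$. Its clean error is at least $1-n(4r)^{d_0}$.
\end{remark}

\subsection{Quasi-Polynomially Many Samples Are Necessary}
\begin{theorem}\label{thm:lower}
Let $r\le1/10$, $\sigma\ge10r$, $\Lambda\ge3$ and $d_1\ge d_0\ge C$. There is a family of binary tasks satisfying Assumption \ref{ass:gen}, each with its two classes at $\ell_\infty$-distance at least $5r$, such that every learner with $n$ samples has, on some task, expected clean error at least
\[
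\frac12-n\,d_0\exp\Big(-c\min\Big\{\frac{\sigma^2}{r^2}\log^2(d_0\Lambda),\ \sqrt{d_0}\Big\}\Big).
\]
\end{theorem}

On these tasks, predicting the nearer class has $R_{P_0}(\cdot,\infty,2r)=0$ and $R_{P_0}(\cdot,2,r/2)\le1/25$ under the 0--1 loss. We draw the following conclusions from Theorems \ref{thm:upper} and \ref{thm:lower}.
\begin{enumerate}
\item Fix $\sigma,r,\Lambda$ as in Theorem \ref{thm:lower}, and let $K=2$ and $d_1=d_0\to\infty$. Consider the least $n$ with which some learner attains $R_{P_0}(\hat w,\infty,r)\le\inf_wR_{P_0}(w,\infty,2r)+0.1$ with probability $0.9$, where $w$ ranges over all classifiers. This $n$ satisfies \eqref{eq:headline}, and in particular $n=\exp(\log^{2+o(1)}d_0)$.
\item The quantity $(\sigma\log d_0/r)^2$ plays the role that the dimension plays in covering number bounds. The dependence on $\sigma/r$, $\log d_0$ and $\log\Lambda$ is quadratic in both theorems.
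\item Smoothness of the data and the existence of a robust classifier do not give polynomial sample complexity. A polynomial bound must use some further assumption.
\end{enumerate}

\subsection{Gradient-Based Adversarial Training Needs Exponential Resources}
A statistical query learner adaptively submits functions $\varphi(x,y)\in[-1,1]$ and receives $\E_{P_0}\varphi$ up to an adversarial error $\tau$. A bounded coordinate of an adversarial gradient is such a function, whatever attack is used in the inner loop. Thus this model contains AT with any architecture, provided that it uses only population gradients known to accuracy $\tau$.

\begin{theorem}\label{thm:sq}
Let $d_1=d_0\ge C$. There is a family of binary tasks satisfying Assumption \ref{ass:gen} with $\sigma=3$ and $\Lambda=2$, each with its classes at $\ell_\infty$-distance at least $1/50$, with the following property. Every learner that makes at most $e^{cd_0}$ queries with $\tau\ge e^{-cd_0}$ has expected clean error at least $0.4$ on some task.
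\end{theorem}

The proofs for this section are in Appendix \ref{app:ood}.

\section{Smooth Generators Have Short Descriptions}\label{sec:entropy}
Theorem \ref{thm:upper} follows from a bound on the number of essentially different generators. Since rare values of a pixel matter, we need to approximate noisy versions of small sets with small \emph{relative} error.

\begin{definition}
An $(\eta,s)$-net at time $t$ is a finite set $\cN$ of measurable functions $\R^{d_1}\to[0,1]$ such that every measurable $\phi:\R^{d_1}\to[0,1]$ has some $\psi\in\cN$ with
\[
\|T_t\phi-\psi\|_{L^1}\le\eta\|\phi\|_{L^1}+e^{-s}.
\]
\end{definition}

\begin{theorem}\label{thm:entropy}
Let $\eta,t\in(0,1/2]$ and $s\ge\log(d_1/(\eta t))$. There is an $(\eta,s)$-net at time $t$ with
\[
\log|\cN|\le\exp\Big(C\,\frac st\,\log^2\frac{s}{\eta t}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lip}
Let $0<\delta\le\min\{\sigma,1/2\}$, $s\ge C\log(d_1\sigma/\delta^2)$ and $E=(\sigma s/\delta)^2$. There is a set $\cF$ of functions with $\log|\cF|\le\exp(CE\log^2E)$ such that every $\sigma$-Lipschitz $g:\R^{d_1}\to[0,1]$ has some $\tilde g\in\cF$ with $\gamma(|g-\tilde g|>3\delta)\le e^{-s}$.
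\end{theorem}

\begin{remark}
Truncating the Hermite expansion gives the exponent $(s/t)\log d_1$ in Theorem \ref{thm:entropy}, which is of order $s^2/t$ in our application. The exponent $s/t$ cannot be lowered to $(s/t)^{1-c}$, since the proof of Theorem \ref{thm:upper} would then contradict Theorem \ref{thm:lower}.
\end{remark}

The proof works with the class $\cK(A)$ of probability measures $\mu$ on $\R^{d_1}$ that have $I(\mu)\le A$ and satisfy the Poincar\'e inequality $\Var_\mu(g)\le2\,\E_\mu\|\nabla g\|^2$. After adding noise, such a measure is determined by its moments of degree $\mathcal O(\log A)$, regardless of the dimension.

\begin{proposition}\label{prop:moments}
Let $A\ge1$, let $q\ge1$ be an integer, and let $e^{2\tau}\ge33q$. If the moments of degree at most $2q$ of $\mu,\mu'\in\cK(A)$ differ by at most $(2d_1Aq)^{-Cq}$, then $\|T_\tau\mu-T_\tau\mu'\|_{L^1}^2\le24A\,2^{-q}$.
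\end{proposition}

Theorem \ref{thm:entropy} is obtained in three steps. First, a slightly noised set of measure $e^{-s}$ is nearly a mixture of members of $\cK(A)$ with $A\approx s$. Second, by Proposition \ref{prop:moments} and sampling from the mixture, this gives a net when the noise is strong. Third, we write the Gaussian vector as a sum of about $1/t$ independent blocks. Relative to a single block the noise is strong, and a product of samples, one for each block, combines the resulting nets. Theorem \ref{thm:lip} then follows by boosting. The proofs are in Appendix \ref{app:entropy}.

\section{Conclusion}
In this paper, we study how many samples OOD generalization requires when the model is unrestricted. For data from an unknown smooth generator and $\ell_\infty$-shifts, the answer is $\exp(\tilde\Theta((\sigma/r)^2\log^2d_0))$, and it is attained by generative pre-training followed by AT. The result is information-theoretic and describes growth with the dimension; the exponent is large at the radii used in practice. Whether the factor $\log^2E$ in \eqref{eq:headline} can be removed remains open.

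\appendix
\section{Proofs for Section \ref{sec:ood}}\label{app:ood}
\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:risk}}
We use Theorems \ref{thm:entropy} and \ref{thm:lip}, together with the following standard bound \citep{pisier}.

\begin{lemma}\label{lem:stable}
Let $g$ be $\sigma$-Lipschitz, $s\ge1$ and $t=\delta^2/(32\sigma^2s)$. If $z\sim\gamma$ and $z'$ is a $t$-noisy copy, then $\Prob(|g(z)-g(z')|>\delta)\le e^{-7s}$.
\end{lemma}
\begin{proof}
Put $z_\omega=z\cos\omega+\xi\sin\omega$ and $\cos\vartheta=e^{-t}$, so that $\vartheta^2\le2t$. Then $g(z')-g(z)=\int_0^\vartheta\langle\nabla g(z_\omega),\dot z_\omega\rangle d\omega$, where $\dot z_\omega\sim\gamma$ is independent of $z_\omega$. Jensen's inequality gives $\E e^{\lambda(g(z')-g(z))}\le e^{\lambda^2\sigma^2t}$. Hence the probability is at most $2e^{-\delta^2/(4\sigma^2t)}=2e^{-8s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
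\emph{A finite list of candidates.} Let $\delta=\rho/24$, $\eta=\epsilon/20$, $s_1=Cs$ and $t=\delta^2/(32\sigma^2s_1)$. For large $C$, Theorem \ref{thm:lip} gives a set $\cF$ for the parameters $(\delta,s_1)$, and Theorem \ref{thm:entropy} gives an $(\eta,s_1)$-net $\cN$ at time $t$.

Any $P$ satisfying Assumption \ref{ass:gen} is the law of $(G(z),y)$, where $(z,y)$ has density $\Lambda\phi_y(z)$ with $\phi_y\ge0$ and $\sum_y\phi_y\le1$. Assign to $P$ a \emph{code}, consisting of approximations $\tilde G_i\in\cF$ of the coordinates $G_i$ and approximations $\psi_y\in\cN$ of $T_t\phi_y$. Let $z'$ be a $t$-noisy copy of $z$. The pair $(z',y)$ has density $\Lambda T_t\phi_y$, and
\begin{align*}
\Lambda\sum_y\|T_t\phi_y-\psi_y\|_{L^1}&\le\eta+K\Lambda e^{-s_1}\le2\eta,\\
\Prob\big(\|G(z)-\tilde G(z')\|_\infty>4\delta\big)&\le\Lambda d_0(e^{-7s_1}+e^{-s_1})\le\eta .
\end{align*}
If $P$ and $P'$ have the same code, their pairs $(z',y)$ can therefore be coupled to agree with probability at least $1-2\eta$. It follows that $\sd_{8\delta}(P,P')\le4\eta$.

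Choose one distribution for each code that occurs, and call these $Q_1,\dots,Q_N$. Since $N\le|\cF|^{d_0}|\cN|^K$, we have $\log N\le\exp(CE\log^2(E/\epsilon))$. With $\rho_1=\rho/3$ and $\epsilon_1=\epsilon/5$, some candidate $Q_*$ has $\sd_{\rho_1}(Q_*,P_0)\le\epsilon_1$.

\emph{Selecting a candidate.} Let $S^a$ be the set of labeled points within $\ell_\infty$-distance $a$ of a point of $S$ with the same label. The theorem of \citet{strassen} states that $\sd_a(P,Q)=\sup_S\{P(S)-Q(S^a)\}$, where $S$ ranges over closed sets. For each ordered pair $(u,v)$ with $\sd_{2\rho_1}(Q_u,Q_v)>4\epsilon_1$, fix $S$ with $Q_u(S)>Q_v(S^{2\rho_1})+4\epsilon_1$. Discard $Q_v$ if the empirical frequency of $S^{\rho_1}$ is at least $Q_u(S)-2\epsilon_1$, and discard $Q_u$ otherwise. Let $\hat P$ be a candidate that is never discarded, or $Q_1$ if there is none.

If $Q_u=Q_*$, then $P_0(S^{\rho_1})\ge Q_u(S)-\epsilon_1$. If $Q_v=Q_*$, then $P_0(S^{\rho_1})\le Q_v(S^{2\rho_1})+\epsilon_1<Q_u(S)-3\epsilon_1$. By Hoeffding's inequality, $Q_*$ wins all its tests with probability at least $1-2Ne^{-2n\epsilon_1^2}\ge1-\theta$. In that case $\sd_{2\rho_1}(\hat P,Q_*)\le4\epsilon_1$, and gluing couplings gives $\sd_\rho(\hat P,P_0)\le\epsilon$.

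\emph{Comparing the risks.} Glue an admissible shift $(x,y,x')$ of $P_0$ to an optimal coupling of $(x,y)$ with $(\hat x,\hat y)\sim\hat P$. Move $\hat x$ to $x'$ when $\hat y=y$ and $\|\hat x-x\|_\infty\le\rho$, and leave it in place otherwise. This shift of $\hat P$ has radius at most $r+\rho$, and its output equals $(x',y)$ with probability at least $1-\epsilon$. This proves the first inequality in \eqref{eq:sandwich}. The second follows by exchanging $P_0$ and $\hat P$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
The first claim follows from \eqref{eq:sandwich}. For $p=2$, a shift of radius $(1+2\epsilon)r$ applied only with probability $(1+2\epsilon)^{-2}\ge1-4\epsilon$ has radius at most $r$. Thus $R_{P_0}(w,2,r+2\rho)\le R_{P_0}(w,2,r)+4\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
The construction partitions Gaussian space into very many cells, so that a point still lies deep inside its cell with probability at least an inverse power of $d_0\Lambda$. Each cell hides the label behind its own secret sign.

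\begin{proof}
Put $\alpha=5r/\sigma\le1/2$ and
\[
\ell=\Big\lfloor\min\Big\{\Big(\frac{\log(d_0\Lambda)}{8\alpha}\Big)^2,\sqrt{d_0}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac{d_0}{\ell+1}\Big\rfloor\ge\frac{\sqrt{d_0}}2 .
\]

\emph{The cells.} Let $\mathcal C$ be a maximal subgroup of $\{\pm1\}^\ell$ with minimum Hamming distance at least $\ell/4$. By maximality, Hamming balls of radius $\ell/4$ around $\mathcal C$ cover the cube. So $|\mathcal C|\ge e^{\ell/8}$ by Hoeffding's inequality. For $z\in\R^\ell$, let $v(z)$ be the nearest element of $\mathcal C$, and let $\Delta(z)$ be the distance from $z$ to the boundary of its Voronoi cell.

Translate the cell of $v$ by $2\alpha v/\sqrt\ell$. The distance of each of its points to the bisector of $v$ and $v'$ increases by $\alpha\|v-v'\|/\sqrt\ell\ge\alpha$. The translated cells are thus disjoint subsets of $\{\Delta\ge\alpha\}$. By a change of variables and Jensen's inequality, for standard Gaussian $z$,
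\[
\pi:=\Prob(\Delta(z)\ge\alpha)\ge\E e^{-2\alpha\|z\|-2\alpha^2}\ge e^{-2\alpha\sqrt\ell-1/2}\ge e^{-1/2}(d_0\Lambda)^{-1/4}.
\]

\emph{The tasks.} The latent vector is $(z_0,z_1,\dots,z_B)\in\R\times(\R^\ell)^B$, of dimension at most $d_0$. Put $a_i=\min\{\alpha,|z_0|,\Delta(z_i)\}$ and $y=\operatorname{sign}(z_0)$. Given signs $\omega_{i,v}\in\{\pm1\}$, the $i$-th block of $G_\omega$ is
\[
\tfrac12\mathbf 1+\sigma a_i\,\big(v(z_i),\ y\,\omega_{i,v(z_i)}\big)\in[0,1]^{\ell+1},
\]
and the remaining coordinates are constant. Each $a_i$ is 1-Lipschitz and vanishes wherever the sign vector changes. Hence all coordinates are $\sigma$-Lipschitz.

Let $P_\omega$ be the law of $(G_\omega,y)$ conditioned on $\max_ia_i=\alpha$. This event has probability at least
\[
\Prob(|z_0|\ge1/2)\,\big(1-(1-\pi)^B\big)\ge\tfrac13\min\{1,B\pi\}\ge1/\Lambda
\]
for large $d_0$, so Assumption \ref{ass:gen} holds. Two points with different labels have different sign vectors in every block. In a block where the first point has $a_i=\alpha$, they therefore differ by at least $\sigma\alpha=5r$.

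\emph{The error.} Draw $\omega$ uniformly. Reveal to the learner the latent vectors of the training samples, the signs used by these samples, and $(|z_0|,z_1,\dots,z_B)$ for the test point. The group $\mathcal C$ acts on each $z_i$ and preserves $\Delta$, so $v(z_i)$ is uniform on $\mathcal C$ even after conditioning. Except with probability $nB/|\mathcal C|$, the test point shares its cell with no training sample in any block. In that case the signs $y\,\omega_{i,v(z_i)}$ are independent of $y$, and any prediction is wrong with probability $1/2$. The average error is thus at least $1/2-nd_0e^{-\ell/8}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}}
\begin{proof}
Let $m$ be the largest multiple of 6 with $2m\le d_0$, and let $\mathbb T=\R/\mathbb Z$. By \citet{gallager}, there is $M\in\{0,1\}^{m\times m/2}$ with three ones per row such that no nonempty set of at most $cm$ rows sums to zero modulo 2. Dividing by the greatest common divisor, we see that every nonzero $k\in\mathbb Z^m$ with $M^\top k=0$ has more than $cm$ nonzero entries.

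The $1/50$-neighborhood of $M\mathbb T^{m/2}$ in $\mathbb T^m$ is covered by $50^{m/2}$ cubes of side $1/10$, whose total volume is less than one. Pick $u\in[-1/2,1/2]^m$ outside it. For $b\in\mathbb T^m$, define the task $P_b$ by
\[
\omega=b+M\vartheta+yu+\zeta,\qquad x=\tfrac12\big(1+\cos2\pi\omega_i,\ 1+\sin2\pi\omega_i\big)_{i\le m},
\]
padded with constants. Here $y\in\{0,1\}$, $\vartheta\in\mathbb T^{m/2}$ and $\zeta\in[-1/200,1/200]^m$ are independent and uniform. The classes are $1/100$ apart in $\omega$, hence at least $\sin(\pi/100)/\sqrt2>1/50$ apart in $x$.

To obtain a generator, produce $\vartheta$ and $\zeta$ with the Gaussian distribution function, and replace $y$ by $z_0+1/2$ clipped to $[0,1]$. Each pixel is then 3-Lipschitz. The clipped variable takes each of the values 0 and 1 with probability above $1/4$, so $\Lambda=2$ suffices.

Let $U$ be the task in which $\omega$ is uniform and independent of $y$. For any query $\varphi$, Parseval's identity applied for each label gives, for uniform $b$,
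\[
\E_b\big(\E_{P_b}\varphi-\E_U\varphi\big)^2\le\max_{k\ne0,\ M^\top k=0}\big|\E e^{2\pi i\langle k,\zeta\rangle}\big|^2\le e^{-c_1m}
\]
with an absolute $c_1>0$. Fix the learner's randomness, run it with the answers $\E_U\varphi$, and regard the error of its output as one more query. By Chebyshev's inequality and a union bound, if $c$ is small enough then all these answers are accurate to within $e^{-cd_0}$ for all but an exponentially small fraction of $b$. Every classifier has error $1/2$ under $U$, which gives the conclusion.
\end{proof}

\section{Proofs for Section \ref{sec:entropy}}\label{app:entropy}
We use the following standard facts, where $\Phi$ is the standard normal distribution function.
\begin{itemize}
\item[(F1)] We have $H\le I/2$, $I(T_t\nu)\le e^{-2t}I(\nu)$ and $I(T_t\nu)\le H(\nu)/t$. For 1-Lipschitz $g$, $\E_\nu g-\E_\gamma g\le\sqrt{2H(\nu)}$. The functional $I$ is weakly lower semicontinuous. Poincar\'e constants are subadditive under convolution, so $T_t$ preserves $\cK(A)$. See \citet{bgl}.
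\item[(F2)] If $\mu\in\cK(A)$ and $g$ is 1-Lipschitz, then $\E_\mu e^{g-\E_\mu g}\le6$ \citep{bobkov}.
\item[(F3)] If $0<\gamma(S)<1$, then $\Phi^{-1}(T_t\mathbf 1_S)$ is $(e^{2t}-1)^{-1/2}$-Lipschitz \citep{bakryledoux}.
\end{itemize}
In particular, $X\sim\mu\in\cK(A)$ has $\|\E X\|^2\le A$ and $\E\|X\|^2\le A+2d_1$. For $A\ge1$, its moments of degree at most $2q$ are bounded by $(CAq)^{2q}$.

\subsection{Proof of Proposition \ref{prop:moments}}
We first show that, under strong noise, every posterior expectation is close to a polynomial of low degree.

\begin{lemma}\label{lem:poly}
Let $X\sim\mu\in\cK(A)$ and $Y=aX+Z$, where $Z\sim\gamma$ is independent of $X$, $a>0$ and $a^2\le1/(32q)$. For every $\phi\in L^2(\mu)$ there is a polynomial $P$ of degree less than $q$ with
\[
\E\big(\E[\phi(X)\mid Y]-P(Y)\big)^2\le4^{-q}\,\E\phi(X)^2 .
\]
\end{lemma}
\begin{proof}
Let $f(Y)$ have unit $L^2$-norm and be orthogonal to all polynomials in $Y$ of degree less than $q$. By duality, it suffices to show that $\E[f(Y)\mid X]$ has $L^2$-norm at most $2^{-q}$.

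Define symmetric tensors $A_i(x)$ by the expansion near $\lambda=0$
\[
\frac{e^{\langle\lambda,x\rangle}}{\E e^{\langle\lambda,X\rangle}}=\sum_{i\ge0}\frac{\langle A_i(x),\lambda^{\otimes i}\rangle}{i!},
\]
and let $H_i$ be the Hermite tensors, defined in the same way from $Z$. For a symmetric tensor $S$ of order at least $i$, write $S[A_i]$ for the contraction. For $i\ge1$ we have $\E A_i(X)=0$ and $\nabla S[A_i]=i\,S[A_{i-1}]$. Applying the Poincar\'e inequality $i$ times gives
\begin{equation}\label{eq:appell}
\E\|S[A_i(X)]\|^2\le2^i(i!)^2\|S\|^2 .
\end{equation}

Put $g_j(x)=\E[f(ax+Z)H_j(Z)]$, $u_j^2=\E\|g_j(X)\|^2$ and $b=\sqrt2a$. We must bound $u_0$. The Lebesgue density of $Y$ is at least $e^{-\|y\|^2/2-\mathcal O(1+\|y\|)}$, so the $g_j$ are finite and smooth, and $\nabla g_j=a\,g_{j+1}$. Bessel's inequality gives $u_j^2\le j!$, and the Poincar\'e inequality gives
\begin{equation}\label{eq:fluct}
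\|g_j-\E g_j\|_{L^2(\mu)}\le b\,u_{j+1}.
\end{equation}

Next we bound the mean $S=\E g_j(X)$ for $j<q$. Multiplying the two generating functions shows that
\[
\sum_{i=0}^j\binom ji a^i\big\langle S,\ A_i(X)\otimes H_{j-i}(Z)\big\rangle
\]
is a polynomial in $Y$ of degree at most $j$. It is therefore orthogonal to $f(Y)$, that is,
\[
\|S\|^2=-\sum_{i=1}^j\binom jia^i\,\E\big\langle S[A_i(X)],\ g_{j-i}(X)-\E g_{j-i}\big\rangle .
\]
By \eqref{eq:appell} and \eqref{eq:fluct}, $\|S\|\le b\sum_{i=1}^j(qb)^iu_{j+1-i}$. Adding \eqref{eq:fluct} and writing $w_j=(2b)^ju_j$, we obtain for every $j<q$
\[
w_j\le\frac12\sum_{i=0}^j(2qb^2)^i\,w_{j+1-i}\le\frac47\max_{k\le q}w_k ,
\]
because $2qb^2\le1/8$. Hence the maximum equals $w_q$, and $u_0\le w_q\le(4b^2q)^{q/2}\le2^{-q}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
For $t\ge\tau$ let $f=T_t\mu$ and $f'=T_t\mu'$, with scores $v=\nabla\log f$ and $v'=\nabla\log f'$. We write $\E_f$ for expectation under $f\gamma$. Let $P$ and $P'$ be the projections of $v$ and $v'$ onto polynomial vector fields of degree less than $q$, in $L^2(f\gamma)$ and $L^2(f'\gamma)$ respectively.

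If $Y$ is a $t$-noisy copy of $X\sim\mu$, then $v(Y)=e^{-t}\E[\nabla\log\mu(X)\mid Y]$. Apply Lemma \ref{lem:poly} to each coordinate, with $a^2=1/(e^{2t}-1)$. This gives
\begin{equation}\label{eq:score}
\E_f\|v-P\|^2\le4^{-q}A,\qquad\E_{f'}\|v'-P'\|^2\le4^{-q}A .
\end{equation}

\emph{The two projections are close.} Let $M$ denote any quantity of the form $(2d_1Aq)^{Cq}$. Since $\E_f\|P\|^2\le A$, Markov's inequality gives a point $x$ with $\|x\|^2\le2(A+2d_1)$ and
\[
\E\|P(e^{-t}x+\sqrt{1-e^{-2t}}Z)\|^2\le2A .
\]
So the orthonormal Hermite coefficients of this polynomial in $Z$ are at most $\sqrt{2A}$. Substituting back shows that the absolute monomial coefficients of $P$ sum to at most $M$. The same holds for $P'$.

Put $Q=P-P'$ and $J(y)=\langle y,Q\rangle-\operatorname{div}Q-\langle P',Q\rangle$. Integration by parts gives $\E_f[\langle y,Q\rangle-\operatorname{div}Q]=\E_f\langle v,Q\rangle=\E_f\langle P,Q\rangle$, and similarly for $f'$. Therefore $\E_fJ=\E_f\|Q\|^2$ and $\E_{f'}J=0$. The polynomial $J$ has degree at most $2q$ and absolute coefficient sum at most $M$. The moments of $f$ and $f'$ of degree at most $2q$ differ by at most $M$ times the largest such difference for $\mu$ and $\mu'$. Thus $\E_f\|Q\|^2\le4^{-q}A$ if the constant in the hypothesis is large enough.

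Together with \eqref{eq:score}, this shows that $W_t=\int\min\{f,f'\}\|v-v'\|^2d\gamma$ is at most $9A\,4^{-q}$. By (F1), also $W_t\le4Ae^{-2t}$. Taking the geometric mean gives $W_t\le6A\,2^{-q}e^{-t}$.

\emph{Integrating over time.} Let $h=(f-f')/(f+f')$ and $D_t=\int h^2(f+f')\,d\gamma$. With $L$ the generator of $T_t$, the function $\Psi=h^2(f+f')$ satisfies $\partial_t\Psi=L\Psi-2(f+f')\|\nabla h\|^2$. Since $\|\nabla\Psi\|\le3(\|\nabla f\|+\|\nabla f'\|)$ is integrable, the term $L\Psi$ contributes nothing when we integrate against cutoff functions tending to one. Hence
\[
-\frac{dD_t}{dt}=2\int(f+f')\|\nabla h\|^2d\gamma=8\int\frac{f^2f'^2}{(f+f')^3}\|v-v'\|^2d\gamma\le2W_t .
\]
As $D_t\to0$ when $t\to\infty$, we get $D_\tau\le12A\,2^{-q}$. Finally, $\|T_\tau\mu-T_\tau\mu'\|_{L^1}^2\le2D_\tau$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}
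We need two more lemmas. The first decomposes a measure into pieces to which Proposition \ref{prop:moments} applies.

\begin{lemma}\label{lem:mix}
If $I(\nu)<\infty$, then $\nu=\int\mu\,d\pi(\mu)$ for a probability measure $\pi$ such that $\int I(\mu)\,d\pi\le2I(\nu)$ and $\pi$-almost every $\mu$ has Poincar\'e constant at most 2.
\end{lemma}
\begin{proof}
Put $J=I-H$, so that $I/2\le J\le I$. Let $\pi_k$ be a minimizing sequence for $\int J\,d\pi$ among finite mixtures with barycenter $\nu$.

Fix $g\in C_c^\infty$ and $a>0$ with $a\sup|g|\le1/4$. With $\bar g=g-\E_\mu g$, a component $\mu$ is the average of $\mu_\pm=(1\pm a\bar g)\mu$. A direct computation gives
\[
\frac{I(\mu_+)+I(\mu_-)}2=I(\mu)+a^2\,\E_\mu\frac{\|\nabla g\|^2}{1-a^2\bar g^2},\qquad
\frac{H(\mu_+)+H(\mu_-)}2\ge H(\mu)+\frac{a^2}2\Var_\mu(g).
\]
Define
\[
D(\mu)=\Big(\frac12\Var_\mu(g)-\E_\mu\frac{\|\nabla g\|^2}{1-a^2\bar g^2}\Big)_+ .
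\]
Splitting every component with $D>0$ lowers $\int J\,d\pi_k$ by at least $a^2\int D\,d\pi_k$. Hence $\int D\,d\pi_k\to0$.

The $\pi_k$ have a common barycenter, so they are tight. Let $\pi$ be a weak limit point. It has barycenter $\nu$, and $\int I\,d\pi\le2J(\nu)\le2I(\nu)$ by lower semicontinuity. For every $g$ and $a$, the function $D$ is bounded and weakly continuous, so it vanishes on the support of $\pi$. Letting $a\to0$ gives the Poincar\'e inequality on $C_c^\infty$, and it extends to other functions by the usual approximation.
\end{proof}

The next lemma proves the theorem when the noise is strong.

\begin{lemma}\label{lem:strong}
Let $\eta\in(0,1/4]$, $s\ge\log(d_1/\eta)$ and $e^{2\tau}\ge C\log(s/\eta)$. There is an $(\eta,s)$-net at time $\tau$ with $\log|\cN|\le\exp(Cs\log(s/\eta))$.
\end{lemma}
\begin{proof}
Put $\beta=\eta/4$, $R=\lceil\log_2(1/\beta)\rceil$, $A=4R(s+\log(1/\beta))$ and $q=\lceil\log_2(24A/\beta^2)\rceil$. For large $C$, the time $\tau'=\tau-1$ satisfies $e^{2\tau'}\ge33q$. The zero function approximates every $\phi$ of mass at most $e^{-s}$. Let $a=\|\phi\|_{L^1}>e^{-s}$, and consider the probability density $\nu=\phi/a\le e^s$.

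\emph{Decomposition.} Apply $T_{1/R}$ in $R$ rounds, and keep a remainder that initially equals $\nu$. The remainder always has density at most $e^s$. If its mass exceeds $\beta$, then after $T_{1/R}$ its normalization has Fisher information at most $A/4$ by (F1). By Lemma \ref{lem:mix} and Markov's inequality, at least half of its mass is a mixture of members of $\cK(A)$, which we remove. The removed components stay in $\cK(A)$ in later rounds. Hence $T_1\nu$ is a sub-probability mixture of members of $\cK(A)$ plus a remainder of mass at most $\beta$.

\emph{Finitely many components.} Partition $\cK(A)$ by rounding the moments of degree at most $2q$ to the precision in Proposition \ref{prop:moments}, and choose a representative of each part. Their number $N_0$ satisfies
\[
\log N_0\le(d_1+1)^{2q}\cdot Cq\log(2d_1Aq).
\]
After $T_{\tau'}$, each member of $\cK(A)$ is within $\beta$ of its representative in $L^1$.

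\emph{Truncation.} Put $A'=(\sqrt A+\log(6e/\beta))^2\le CsR$. Let $\mu\in\cK(A)$ and $S=\{T_{\tau'}\mu>e^{A'}\}$, so that $\gamma(S)\le e^{-A'}$. If $\gamma(S)>0$, then $u=\Phi^{-1}(T_{\tau'}\mathbf 1_S)$ is 1-Lipschitz by (F3). Its median under $\gamma$ is at most $\Phi^{-1}(2e^{-A'})\le-\sqrt{A'}$, and its variance under $\gamma$ is at most one. By (F1), $\E_\mu u\le1+\sqrt A-\sqrt{A'}$. Using $\Phi(u)\le e^u$ and (F2),
\[
\int_ST_{\tau'}\mu\,d\gamma=\E_\mu\Phi(u)\le6e^{1+\sqrt A-\sqrt{A'}}=\beta .
\]

\emph{Sampling.} Let $\mathcal D$ consist of the zero function and the functions $\min\{T_{\tau'}\mu,e^{A'}\}$ for the representatives $\mu$. We have shown that $T_\tau\nu$ is within $3\beta$ in $L^1$ of a convex combination of $\mathcal D$. Each element of $\mathcal D$ has squared $L^2(\gamma)$-norm at most $e^{A'}$. So the average of $k=\lceil e^{A'}/\beta^2\rceil$ independent draws from this combination has expected $L^1$-error at most $\beta$. In particular, some average of $k$ elements of $\mathcal D$ is within $\eta$ of $T_\tau\nu$.

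Multiply this average by $a$ rounded down to a multiple of $e^{-s}$, and truncate at one. The result is within $\eta a+e^{-s}$ of $T_\tau\phi$. At most $(e^s+1)(N_0+1)^k$ functions arise in this way. Since $\log d_1\le s$ and $q,R\le C\log(s/\eta)$, the conclusion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Put $L=\log(s/(\eta t))\le2s$, $B=\lceil C_1L/t\rceil$, $\eta'=\eta/(132B)$ and $s'=s+\log(1/\eta')$, where $C_1$ is a large constant. For $\phi:\R^{d_1}\to[0,1]$ define
\[
F(\xi_1,\dots,\xi_B)=T_t\phi\big((\xi_1+\dots+\xi_B)/\sqrt B\big).
\]
The map $T_t\phi\mapsto F$ is an isometry into $L^1(\gamma^{\otimes B})$.

\emph{Slices.} If all variables but one are fixed, then $F$ becomes
\[
\xi\mapsto\E\,\phi\big(b+e^{-t}\xi/\sqrt B+\sqrt{1-e^{-2t}}\,Z\big)
\]
for some vector $b$. This is $T_\tau$ applied to $\phi(b+\lambda\,\cdot)$, where $\lambda^2=e^{-2t}/B+1-e^{-2t}$ and $e^{2\tau}=1+B(e^{2t}-1)\ge2C_1L$. For large $C_1$, Lemma \ref{lem:strong} gives an $(\eta',s')$-net $\cN_0$ at time $\tau$ with $\log|\cN_0|\le e^{CsL}$. Let $F^{(j)}$ be obtained from $F$ by replacing each slice in the $j$-th variable by its nearest element of $\cN_0$, with ties broken in a fixed order.

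Fix $a\in[e^{-s},1]$ and put $\beta=\eta'a$. Let $F_1,\dots,F_N$ be functions as above, with mass at most $a$ and pairwise $L^1$-distances greater than $\eta a/2$. We will bound $N$. Integrating over the slices gives
\[
\|F_u-F_u^{(j)}\|_{L^1(\gamma^{\otimes B})}\le\eta'a+e^{-s'}\le2\beta .
\]

\emph{Replacing one variable at a time by a sample.} Let $\hat\gamma_1,\dots,\hat\gamma_B$ be independent empirical measures of $\gamma$, each on $k=\lceil\beta^{-2}\log(2B|\cN_0|^2)\rceil$ points. By Hoeffding's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:sample}
\|\psi-\psi'\|_{L^1(\gamma)}\le\|\psi-\psi'\|_{L^1(\hat\gamma_j)}+\beta\qquad\text{for all $j$ and all }\psi,\psi'\in\cN_0 .
\end{equation}
Let $\|\cdot\|_{[j]}$ be the $L^1$-norm for $\hat\gamma_1\otimes\dots\otimes\hat\gamma_j\otimes\gamma^{\otimes(B-j)}$. Applying \eqref{eq:sample} to each slice gives
\[
\|F_u^{(j)}-F_v^{(j)}\|_{[j-1]}\le\|F_u^{(j)}-F_v^{(j)}\|_{[j]}+\beta .
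\]
Using the triangle inequality and summing over $j$, we obtain
\[
\|F_u-F_v\|_{[0]}\le\|F_u-F_v\|_{[B]}+B\beta+e_u+e_v,
\]
where
\[
e_u=\sum_{j=1}^B\Big(\|F_u-F_u^{(j)}\|_{[j-1]}+\|F_u-F_u^{(j)}\|_{[j]}\Big).
\]
The error $e_u$ involves only one function, so no union bound over pairs is needed. The functions $F_u^{(j)}$ do not depend on the samples, and hence $\E e_u\le4B\beta$. Thus some outcome satisfies \eqref{eq:sample} and $N^{-1}\sum_ue_u\le8B\beta$. For this outcome, at least $N/2$ indices have $e_u\le16B\beta$, and any two of them satisfy
\[
\|F_u-F_v\|_{[B]}>\eta a/2-33B\beta=\eta a/4 .
\]

\emph{Counting.} The last norm involves at most $k^B$ points. So these functions remain distinct when their values at those points are rounded down to multiples of $\eta a/4$, and $N\le2(5/(\eta a))^{k^B}$. Since $\log k\le CsL$, we get $\log N\le\exp(CsL^2/t)$.

Finally, take a maximal separated family of functions $T_t\phi$ for each $a=2^{-i}\in[e^{-s},1]$, and add the zero function. A function $\phi$ with mass in $(a/2,a]$ has $T_t\phi$ within $\eta a/2\le\eta\|\phi\|_{L^1}$ of the family for $a$. The union is therefore the required net.
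\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}
\begin{proof}
Let $t=\delta^2/(32\sigma^2s)$, and let $\cN$ be a $(1/120,8s)$-net at time $t$ from Theorem \ref{thm:entropy}. Then $\log|\cN|\le\exp(CE\log^2E)$.

Each tuple $(\psi_j)_{0\le j\le1/\delta}$ of elements of $\cN$ defines a \emph{predictor} $h$ as follows. Given $z$, draw a $t$-noisy copy $z'$. Then draw $\hat\jmath$ with probabilities proportional to $\psi_j(z')$, or uniformly if these all vanish. Let $h(z)$ be the least median of $\hat\jmath\delta$.

\emph{Weak approximation.} We claim that for every probability density $w\le e^{6s}$, some predictor satisfies $\Prob_{z\sim w\gamma}(|h(z)-g(z)|>3\delta)\le1/10$.

Let $z\sim w\gamma$, $j(z)=\lfloor g(z)/\delta\rfloor$ and $\phi_j=e^{-6s}w\mathbf 1_{\{j(\cdot)=j\}}$. The pair $(j(z),z')$ has density $e^{6s}T_t\phi_j$. Choose $\psi_j\in\cN$ approximating $T_t\phi_j$, so that
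\[
e^{6s}\sum_j\|T_t\phi_j-\psi_j\|_{L^1}\le\frac1{120}+\frac2\delta e^{-2s}\le\frac1{60}.
\]
Rescaling $(\psi_j(z'))_j$ to have the same sum as $(T_t\phi_j(z'))_j$ at most doubles this error. Hence the laws of $(\hat\jmath,z')$ and $(j(z),z')$ are within $1/60$ in total variation.

By Lemma \ref{lem:stable}, $|g(z)-g(z')|>\delta$ has probability at most $e^{6s}e^{-7s}\le1/60$. So $|j(z)\delta-g(z')|>2\delta$ has probability at most $1/60$, and $|\hat\jmath\delta-g(z')|>2\delta$ has probability at most $2/60$. It follows that $|\hat\jmath\delta-g(z)|>3\delta$ has probability at most $3/60$. If $|h(z)-g(z)|>3\delta$, the last event has conditional probability at least $1/2$ given $z$. This proves the claim.

\emph{Boosting.} Let $R\in[3s,4s]$ be odd. Choose predictors $h_1,\dots,h_R$ in turn, and let $m_i(z)$ count those among the first $i$ that differ from $g(z)$ by more than $3\delta$. The predictor $h_{i+1}$ is given by the claim for $w=4^{m_i}/\E_\gamma4^{m_i}\le4^R\le e^{6s}$. Then $\E_\gamma4^{m_R}\le1.3^R$.

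The pointwise median $\tilde g$ of $h_1,\dots,h_R$ differs from $g$ by more than $3\delta$ only where $m_R\ge R/2$. This set has measure at most $(1.3/2)^R\le e^{-s}$. There are at most $|\cN|^{2R/\delta}$ such medians, which gives the conclusion.
\end{proof}

\end{document}
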